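# UNIQUE OPTIMAL PARTITIONS BEYOND LOG-CONCAVITY AND A WEIGHTED LIKELIHOOD RATIO ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mease and Nair (2006) showed that a log-concave density has at most one stationary partition under a convex loss. This article weakens both assumptions. The loss, assumed to have finite expectation, may be the $\gamma$-th power of any convex function vanishing only at zero, where $0<\gamma\le1$. The density $f$ need only admit a positive concave weight $v$ for which $(\log v^\gamma f)'$ and $v(\log v^\gamma f)'$ are nonincreasing. This is weaker than log-concavity whenever the support has a finite endpoint, and it covers every gamma and beta distribution under every such convex loss. For these families the result is exact: with any given number $M\ge2$ of cells, the optimal partition is unique for all losses of order $\gamma$ if and only if the shape parameters are at least $1-\gamma$. For continuous densities with a finite mean, counter-examples show that uniqueness under all convex losses requires exponential tails, and that uniqueness of stationary partitions for all $\gamma$ requires log-concavity.

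*Key words and phrases:* Beta distribution, gamma distribution, likelihood ratio ordering, quantization, Stein kernel.

## 1. Stationary and Optimal Partitions

Let $X$ have CDF $F$ and a density $f$ that is continuous and positive on a possibly unbounded interval $I=(a,b)$, and zero outside it. Fix $M\ge2$. A *partition* consists of limits $a=x_0<x_1<\cdots<x_M=b$ and real values $d_1,\dots,d_M$. It is *optimal* if it minimizes the expected loss

$$\sum_{m=1}^M C_{x_{m-1},x_m}(d_m),\qquad C_{x,y}(u)=\int_x^y L(\xi-u)f(\xi)\,d\xi. \tag{1}$$

For $0<\gamma\le1$, the class $\mathcal L_\gamma$ of *losses of order $\gamma$* consists of the functions $L=\Lambda^\gamma$, where $\Lambda:\mathbb R\to[0,\infty)$ is convex, $\Lambda(0)=0$, and $\Lambda>0$ elsewhere. Thus $\mathcal L_1$ is the class of convex losses of Mease and Nair (2006), and $\mathcal L_\gamma$ grows as $\gamma$ decreases. Throughout, we consider only losses with $\mathrm EL(X-u)<\infty$ for every real $u$.

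Call $d$ a *center* of the cell $(x,y)$ if it is a local minimizer of $C_{x,y}$, or a critical point of $C_{x,y}$ in $(x,y)$. Centers lie in $[x,y]$, since $C_{x,y}$ is strictly monotone on either side of the cell. A partition is *stationary* if

$$d_m\text{ is a center of }(x_{m-1},x_m),\qquad 1\le m\le M, \tag{2}$$

$$L(x_m-d_m)=L(x_m-d_{m+1}),\qquad 1\le m<M. \tag{3}$$

Mease and Nair (2006) proved that (2) and (3) have at most one solution when $L\in\mathcal L_1$ and $f$ is log-concave. We replace log-concavity by the following condition. Write $f\in\mathcal F_\gamma$ if there is a positive concave function $v$ on $I$ such that

$$h=v^\gamma f\ \text{ is log-concave, and }\ v\,h'/h\ \text{ is nonincreasing.} \tag{4}$$

Derivatives are taken from the right where necessary.

Our main result, Proposition 2 in Section 4, is that there is exactly one stationary partition whenever $f\in\mathcal F_\gamma$ and $L\in\mathcal L_\gamma$. Taking $v=1$ shows that this contains the earlier theorem for every $\gamma$. Section 2 gives examples, and Section 3 proves the inequality on which the result rests. Section 5 constructs counter-examples, which Section 6 uses to find the exact range of uniqueness for the beta and generalized gamma families.

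We first record a standard link between optimality and stationarity. Let $\bar I$ be the closure of $I$ in $\mathbb R$, and define the continuous function

$$D(\mathbf d)=\mathrm E\min_m L(X-d_m),\qquad \mathbf d\in\bar I^M .$$

**Lemma 1.** *Let $L\in\mathcal L_\gamma$ and $w\in I$.*

*(I) $D$ attains its minimum on each of the sets $\{\max\mathbf d\le w\}$, $\{\max\mathbf d\ge w\}$, $\{\min\mathbf d\le w\}$ and $\{\min\mathbf d\ge w\}$.*

*(II) A local minimizer $\mathbf d$ of $D$ has distinct coordinates. In increasing order, they are the values of a stationary partition with expected loss $D(\mathbf d)$.*

*(III) Optimal partitions exist, and they are the partitions obtained in this way from the global minimizers of $D$.*

**Proof.** Take a minimizing sequence whose coordinates converge in $[-\infty,\infty]$, and replace any infinite limits by $w$. The resulting vector belongs to the set in question. It is a minimizer by Fatou's lemma, because $L(z)\to\infty$ as $|z|\to\infty$. This proves (I).

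If two coordinates coincide, moving one of them to a new nearby point of $I$ lowers $D$. So let $d_1<\cdots<d_M$. Equation (3) has one root $x_m$ in $(d_m,d_{m+1})$, and $d_m$ is the unique best value on $(x_{m-1},x_m)$. With these limits held fixed, (1) is an upper bound for $D$ that is attained at $\mathbf d$. Hence each $d_m$ is a local minimizer for its cell, which proves (II).

Finally, (1) is always at least $\min D$. Equality requires that the values lie in their closed cells, that they minimize $D$, and that almost every point receive its best value. This proves (III). ∎

## 2. Some Examples

### A. Non-convex losses

The class $\mathcal L_\gamma$ contains every loss equal to $c_1|z|^{p_1}$ for $z<0$ and $c_2z^{p_2}$ for $z\ge0$, where $c_i>0$ and $p_i\ge\gamma$. A loss may therefore be concave on one side of the target and convex on the other.

### B. Gamma and beta distributions

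Let $\alpha,\beta>0$, and put $\alpha'=\alpha-1+\gamma$ and $\beta'=\beta-1+\gamma$. For the generalized gamma density $f(x)\propto x^{\alpha-1}\exp(-x^\theta)$ on $(0,\infty)$, take $v(x)=x$. Then

$$\frac{h'}{h}=\frac{\alpha'}{x}-\theta x^{\theta-1},\qquad \frac{vh'}{h}=\alpha'-\theta x^\theta .$$

So $f\in\mathcal F_\gamma$ if $\alpha\ge1-\gamma$ and $\theta\ge1$.

For the beta density $f(x)\propto x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$, take $v(x)=x(1-x)$. Then

$$\frac{h'}{h}=\frac{\alpha'}{x}-\frac{\beta'}{1-x},\qquad \frac{vh'}{h}=\alpha'(1-x)-\beta'x .$$

So $f\in\mathcal F_\gamma$ if $\min(\alpha,\beta)\ge1-\gamma$. In particular, $\mathcal F_1$ contains all gamma and beta densities, including the unbounded and U-shaped ones.

### C. Two nonparametric classes

If $1/f$ is concave, then $v=1/f$ shows that $f\in\mathcal F_1$.

Next suppose that $X$ has a finite mean $\mu$ and a concave Stein kernel

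$$\tau(x)=\frac1{f(x)}\int_x^b(\xi-\mu)f(\xi)\,d\xi .$$

With $\gamma=1$ and $v=\tau$ we have $vh'/h=\mu-x$. Also $(h'/h)'=-[\tau+(\mu-x)\tau']/\tau^2\le-\tau(\mu)/\tau^2<0$. Hence $f\in\mathcal F_1$.

Condition (4) is preserved by affine maps, including reflection, and by truncation to any subinterval. If $I=\mathbb R$, a positive concave weight must be constant. In that case only the assumption on the loss is weakened.

## 3. A Weighted Likelihood Ratio Ordering

In this section and the next, $f\in\mathcal F_\gamma$ and $L=\Lambda^\gamma\in\mathcal L_\gamma$. Put

$$\lambda=\frac{h'}{h},\qquad \sigma=v\lambda,\qquad S=\frac{(vf)'}{f}=\sigma+(1-\gamma)v' .$$

All three functions are nonincreasing. Monotonicity of $\lambda$ says that the translates of $h$ are ordered by likelihood ratio. Monotonicity of $\sigma$ says the same on the scale $\int dx/v(x)$.

Call an open interval *flat* if $S$ is constant on it. Then $\sigma$ and $(1-\gamma)v'$ are both constant there.

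Fix $d\in I$. For $\xi<d$ in $I$, define

$$Q(\xi)=L(\xi-d),\qquad q(\xi)=-Q'(\xi),\qquad e(\xi)=\xi+\frac{\Lambda(\xi-d)}{|\Lambda'(\xi-d)|}.$$

The tangent to $\Lambda(\cdot-d)$ at $\xi$ vanishes at $e=e(\xi)$. By convexity, $e$ is nondecreasing and $\xi<e\le d$. Also $q=\gamma Q/(e-\xi)$, and $e-\xi$ is locally bounded away from zero. Set

$$\nu=\frac{v(e)-v(\xi)}{e-\xi},\qquad \Delta(\xi)=\frac{\sigma(\xi)-\sigma(e)+(1-\gamma)\,[v'(\xi)-\nu]}{v(e)}\ \ge 0 .$$

**Proposition 1.** *For $x<d$ in $I$,*

$$\int_x^d[f'-\lambda(d)f]\,q\,d\xi+f(x)q(x)\Big[1-\frac{v(x)}{v(e(x))}\Big]\ \ge\ J(x,d)\equiv\int_x^d fq\Delta\,d\xi\ \ge\ 0. \tag{5}$$

*If $J(x,d)=0$, then $(x,d)$ is flat.*

**Proof.** Treating $\xi<e$ as free variables, let

$$K(\xi,e)=\frac{1-v(\xi)/v(e)}{e-\xi}=\frac{\nu}{v(e)} .$$

Since $1/v$ is convex, $K$ is nonincreasing in $e$. Also $(e-\xi)\,\partial_\xi K=K-v'(\xi)/v(e)$.

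Define $G(\xi)=\gamma f(\xi)Q(\xi)K(\xi,e(\xi))$. Then $G(x)$ is the second term on the left of (5). Since $K$ is bounded for arguments in $[x,d]$, we have $G(d-)=0$. For $\xi'$ slightly larger than $\xi$,

$$G(\xi')\le\gamma f(\xi')Q(\xi')K(\xi',e(\xi)). \tag{6}$$

The right side equals $G(\xi)$ at $\xi'=\xi$. It is Lipschitz in $\xi'$ near $\xi$, uniformly for $\xi$ in a compact subinterval of $[x,d)$. On such a subinterval, $G$ is therefore a linear function plus a nonincreasing one, so its increments are at most the integrals of $G'$.

Differentiating the right side of (6) and using $\gamma Q=q(e-\xi)$ gives, almost everywhere,

$$\begin{aligned}
G'&\le q\Big[f'\Big(1-\frac{v(\xi)}{v(e)}\Big)-\gamma fK+f\Big(K-\frac{v'(\xi)}{v(e)}\Big)\Big]\\
&=q\Big[f'-f\,\frac{S(\xi)-(1-\gamma)\nu}{v(e)}\Big]\\
&=q\,[f'-\lambda(e)f-f\Delta]\ \le\ q\,[f'-\lambda(d)f-f\Delta].
\end{aligned}$$

Integration over $[x,d)$ proves (5).

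If $\Delta(\xi)=0$, then $\sigma$ and $(1-\gamma)v'$ are constant on $(\xi,e(\xi))$. When this holds for almost every $\xi$, these open intervals cover $(x,d)$, which is then flat. ∎

## 4. The Uniqueness Result

We begin by rewriting (2) and (3). For $x$ on either side of $d$, define

$$A(x,d)=\Big|\int_x^d f(\xi)\,|L'(\xi-d)|\,d\xi\Big|,\qquad R(x,d)=\frac{A(x,d)}{h(d)},\qquad r(x,d)=\frac{\Lambda(x-d)}{v(x)} .$$

In $A$ and $R$ we allow $x=a$ or $x=b$. In $r$ we allow $d$ to be a finite endpoint of $I$. For absolute error loss, $v=1$ and $x>d$, the quantity $1/R$ is the conditional hazard rate considered by Mease and Nair (2006).

By Tonelli's theorem, $C_{x,y}$ is an indefinite integral of $A(x,\cdot)-A(y,\cdot)$ on $(x,y)$, and both terms are finite almost everywhere. Both are in fact finite and continuous. For a limit in $I$, this follows by dominated convergence after the substitution $z=|\xi-d|$. For a finite endpoint, we also use that $L'$ is locally bounded away from the origin and almost everywhere continuous. If $a=-\infty$, then $v$ is nonincreasing, so $f'/f\ge\lambda(d')$ on $(-\infty,d']$. Hence $f(d-z)\le\exp\{\lambda(d')(d-d')\}f(d'-z)$ for $d\le d'$ and $z\ge0$, and any $d'$ with $A(a,d')<\infty$ supplies a dominating function. The case $b=\infty$ is symmetric.

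It follows that an interior center $d$ of $(x,y)$ satisfies

$$R(x,d)=R(y,d), \tag{7}$$

while (3) is the same as

$$r(x_m,d_m)=r(x_m,d_{m+1}). \tag{8}$$

If $x\in I$, then $A(x,d)\to0$ as $d\downarrow x$, while $A(y,d)$ stays away from zero. So $x$ is not a center. The same holds for a finite $x=a$ when $\gamma=1$, since $L$ is then locally Lipschitz. Thus a center is interior to its cell, except that it may equal $a$ or $b$ when $\gamma<1$.

**Lemma 2.** *Let all points other than $a$ below belong to $I$.*

*(I) $r(x,d)$ increases strictly when either argument moves away from the other. $R(x,d)$ increases strictly when $x$ moves away from $d$.*

*(II) Suppose $x<d$, $\tilde x<\tilde d$, $x<\tilde x$ and $r(x,d)\le r(\tilde x,\tilde d)$. Then $d<\tilde d$ and $R(x,d)\le R(\tilde x,\tilde d)$. If the two values of $R$ are equal, so are those of $r$, and $(x,\tilde d)$ is flat.*

*(III) Suppose $d<y$, $\tilde d<\tilde y$, $d<\tilde d$ and $R(y,d)\le R(\tilde y,\tilde d)$. Then $y<\tilde y$ and $r(y,d)\le r(\tilde y,\tilde d)$. If the two values of $r$ are equal, so are those of $R$, and $(d,\tilde y)$ is flat.*

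*(IV) If $d<\tilde d$, then $R(a,d)\le R(a,\tilde d)$. Equality implies that $S$ is a positive constant on $(a,\tilde d)$.*

**Proof.** As $x$ moves away from $d$, the ratio $\Lambda(x-d)/|x-d|$ is nondecreasing. The ratio $|x-d|/v(x)$ is strictly increasing, since $v$ is concave and $v(d)>0$. The rest of (I) is immediate.

Let $\zeta$ be the inverse of $z\mapsto L(-z)$ on $[0,\infty)$, and put $\Psi(u,t)=\int_0^t f(u-\zeta(t'))\,dt'$. For $s<u$ in $I$ we have $A(s,u)=\Psi(u,L(s-u))$. The density is locally Lipschitz, and $f'$ is continuous outside a countable set. So $\Psi$ is continuously differentiable at these points, with

$$\partial_t\Psi=f(s),\qquad \partial_u\Psi=\int_s^u f'q\,d\xi .$$

Here and in the rest of the proof, $q$ and $e$ are formed with $u$ in place of $d$.

In (II), the inequality $d<\tilde d$ follows from (I). Assume first that $r(x,d)=r(\tilde x,\tilde d)=\rho$. For $s\in[x,\tilde x]$, define $u(s)>s$ by $\Lambda(s-u(s))=\rho v(s)$. By (I), $u$ increases strictly from $d$ to $\tilde d$. It is Lipschitz, because $v$ and the inverse of $z\mapsto\Lambda(-z)$ are concave.

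Wherever $u$ and $v$ are differentiable, $|\Lambda'(s-u)|(u'-1)=\rho v'(s)$; at a kink of $\Lambda$ both sides must vanish. Thus, almost everywhere,

$$u'=\frac{v(s)+v'(s)[e(s)-s]}{v(s)}\ \ge\ \frac{v(e(s))}{v(s)},\qquad \frac{d}{ds}L(s-u(s))=q(s)(u'-1).$$

Proposition 1 now gives

$$\frac{d}{ds}R(s,u(s))=\frac{u'}{h(u)}\Big\{\int_s^u[f'-\lambda(u)f]q\,d\xi+f(s)q(s)\Big(1-\frac1{u'}\Big)\Big\}\ \ge\ \frac{u'J(s,u)}{h(u)} .$$

Therefore $R(x,d)\le R(\tilde x,\tilde d)$. In case of equality, $(s,u(s))$ is flat for almost every $s$. These intervals cover $(x,\tilde d)$, which is then flat.

If instead $r(x,d)<r(\tilde x,\tilde d)$, choose $\hat x\in(\tilde x,\tilde d)$ with $r(\hat x,\tilde d)=r(x,d)$. Then $R(x,d)\le R(\hat x,\tilde d)<R(\tilde x,\tilde d)$. This proves (II).

For (III), suppose $r(y,d)\ge r(\tilde y,\tilde d)$, and choose $\hat y\in(d,y]$ with $r(\hat y,d)=r(\tilde y,\tilde d)$. By (I), $\hat y<\tilde y$. Applying (II) to the reflected problem yields

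$$R(y,d)\ge R(\hat y,d)\ge R(\tilde y,\tilde d)\ge R(y,d).$$

So all these terms are equal, $\hat y=y$, and $(d,\tilde y)$ is flat. This proves the inequality for $r$ and its equality case. Then $y<\tilde y$ by (I).

For (IV), fix $x\in(a,d)$. By Proposition 1, for almost every $u\in[d,\tilde d]$,

$$\partial_uR(x,u)=\frac{\int_x^u[f'-\lambda(u)f]q\,d\xi+f(x)q(x)}{h(u)}\ \ge\ \frac{J(x,u)}{h(u)}+\frac{v(x)f(x)q(x)}{h(u)\,v(e(x))}. \tag{9}$$

Integrating in $u$ and letting $x\downarrow a$ proves the inequality.

Now assume equality. Since $J(x,u)$ is nondecreasing as $x\downarrow a$, its limit vanishes for almost every $u$. Hence $(a,\tilde d)$ is flat. If $S\le0$ there, then $vf$ is bounded below by a positive constant on $(a,d)$. For $a=-\infty$ this contradicts integrability of $f$, because $v$ grows at most linearly. For finite $a$, the weight is bounded on $(a,\tilde d]$ and $q(x)\ge\gamma L(x-d)/(\tilde d-a)$. The last term of (9) then stays away from zero as $x\downarrow a$, uniformly in $u$, which contradicts equality. ∎

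The first cell needs a separate statement, since its center may equal $a$.

**Lemma 3.** *For each $y\in I$, the cell $(a,y)$ has exactly one center $c(y)$, and $r(y,c(y))$ is nondecreasing in $y$. If this function takes the same value at $y<\tilde y$, then at least one of the following holds:*

*(i) $S$ is a positive constant on $(a,\tilde y)$;*

*(ii) $\gamma<1$ and $v(y)<v(\tilde y)$.*

**Proof.** A center exists because $C_{a,y}$ is continuous and tends to infinity in both directions. Suppose $d<\tilde d$ are centers of two cells $(a,y)$ and $(a,\tilde y)$. If $d\in I$, then (7) and Lemma 2(IV) give

$$R(y,d)=R(a,d)\le R(a,\tilde d)=R(\tilde y,\tilde d). \tag{10}$$

By Lemma 2(III), $y<\tilde y$ and $r(y,d)\le r(\tilde y,\tilde d)$. If $d=a$, local minimality provides points $w_n\downarrow a$ with $R(y,w_n)\le R(a,w_n)$. Using $w_n$ in place of $d$ and passing to the limit gives the same two conclusions.

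Hence the center is unique and $c$ is nondecreasing. When $c(y)=c(\tilde y)$, the required inequality follows from Lemma 2(I), by a limit if the center is $a$.

Now suppose $r(s,c(s))$ is constant on $[y,\tilde y]$. If $c(\tilde y)=a$, then $\gamma<1$ and $c(y)=a$. In this case $\Lambda(y-a)<\Lambda(\tilde y-a)$ gives (ii).

Otherwise, $\Lambda(s-c(s))$ is a constant multiple of $v(s)$, so $c$ is continuous on $[y,\tilde y]$. Choose $s\in[y,\tilde y)$ with $c(s)>a$. Lemma 2(I) forces $c(s)<c(\tilde y)$. Apply (10) to these two cells. The equality case of Lemma 2(III) shows that $(c(s),\tilde y)$ is flat and that equality holds in (10). By Lemma 2(IV), $S$ is a positive constant on $(a,c(\tilde y))$. The two intervals overlap, so (i) holds. ∎

**Proposition 2.** *Let $0<\gamma\le1$, $f\in\mathcal F_\gamma$ and $L\in\mathcal L_\gamma$, with $\mathrm EL(X-u)<\infty$ for all $u$. For every $M\ge2$, conditions (2) and (3) have exactly one solution. It is the unique optimal partition.*

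**Proof.** By Lemma 1, it is enough to show that any two stationary partitions coincide. Mark the second one with tildes. Write $r_m$ and $\tilde r_m$ for the common values in (8).

If $x_1=\tilde x_1$, then $d_1=\tilde d_1$ by Lemma 3. By strict monotonicity, (8) and (7) determine $d_2,x_2,d_3,\dots$ in turn, and the partitions agree.

Suppose then that $x_1<\tilde x_1$. Lemma 3 gives $r_1\le\tilde r_1$. For $m=2,\dots,M-1$, apply Lemma 2(II), then (7), then Lemma 2(III). This yields successively

$$d_m<\tilde d_m,\qquad x_m<\tilde x_m,\qquad r_m\le\tilde r_m .$$

The reflection of Lemma 3, applied to the last cell, gives $r_{M-1}\ge\tilde r_{M-1}$. So $r_{M-1}=\tilde r_{M-1}$. Working backward through the equality cases, $r_m=\tilde r_m$ for every $m$. Moreover, $(x_{m-1},\tilde d_m)$ and $(d_m,\tilde x_m)$ are flat for $2\le m\le M-1$.

We claim that $U=(x_1,\tilde x_{M-1})$ is flat. For $M\ge3$, it is covered by the open intervals just listed. For $M=2$, alternative (ii) of Lemma 3 cannot hold at both ends, as it would give both $v(x_1)<v(\tilde x_1)$ and $v(x_1)>v(\tilde x_1)$. So (i) or its reflection holds, and again $U$ is flat.

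Now apply Lemma 3 to the first cell. Under (i), $S>0$ on $U$. Under (ii), $\gamma<1$ and both $\sigma$ and $v'$ are constant on $U$, with $v'>0$. Since $\lambda=\sigma/v$ is nonincreasing, $\sigma\ge0$. Thus $S=\sigma+(1-\gamma)v'>0$ on $U$ in this case too.

Reflection changes the sign of $S$, so the last cell gives $S<0$ on $U$. This is a contradiction. ∎

The closest earlier result is that of Mease and Nair (2006), and the plan of comparing two solutions cell by cell is taken from their proof. Uniqueness under log-concavity goes back to Fleischer (1964) for squared loss, and to Trushkin (1982, 1984) and Kieffer (1983) for symmetric convex losses. Mease and Nair compare distances between limits and centers. The proof above compares the weighted boundary losses $r_m$ instead. Proposition 1 allows convexity of $\Lambda$ to compensate for a lack of log-concavity in $f$.

Fort and Pagès (2002) obtained uniqueness under power losses for certain power and inverse power densities that are not log-concave. Their examples rest on scale invariance, which corresponds to the weight $v(x)=x$. Proposition 2 requires no such invariance of either the loss or the density. More recent uniqueness results for dual quantization (Jourdain and Pagès (2021)), signaling games (Kazıklı et al. (2022)) and Bregman divergences (Boutoille and Pagès (2025)) assume a log-concave density.

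There is also a connection with the condition of Eubank (1988), log-concavity of $f\circ F^{-1}$, which Mease and Nair showed to be insufficient. For $\gamma=1$, the second half of (4) says that the weighted function $(vf)\circ F^{-1}$ is concave.

## 5. Counter-Examples to Uniqueness

We now drop assumption (4), keeping $f$ continuous and positive on $I$. Each result holds for every fixed $M\ge2$. The first limits how singular the density can be at an endpoint.

**Proposition 3.** *Suppose $a=0$, $\mathrm EX<\infty$ and $f(x)\sim cx^{\alpha-1}$ as $x\downarrow0$, where $c>0$ and $0<\alpha<1-\gamma$. Then some $L\in\mathcal L_\gamma$ has two optimal partitions.*

**Proof.** For $k>0$, let $L_k(z)=|z|^\gamma$ for $z<0$ and $L_k(z)=kz$ for $z\ge0$.

We first show that, for large $k$, no optimal partition has $d_1=0$. Suppose otherwise along a sequence $k\to\infty$. The inequality $C_{0,x_1}(0)\le C_{0,x_1}(u)$ implies

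$$k\int_0^u\xi f(\xi)\,d\xi\le u^\gamma F(u),\qquad 0<u\le x_1 .$$

This forces $x_1\to0$, and taking $u=x_1$ gives $kx_1=O(x_1^\gamma)$. By (3), $(d_2-x_1)^\gamma=kx_1$, so $d_2\to0$. Deleting $d_1$ therefore raises $D$ by at most $d_2^\gamma\to0$.

On the other hand, a fixed compact interval in $I$ always contains an open subinterval of some fixed length $2\eta$ that is free of the $d_m$. Insert a value at its midpoint $u$. For large $k$, the loss on $(u-\eta/4,u)$ falls from at least $\eta^\gamma$ to at most $(\eta/4)^\gamma$. The expected gain is bounded away from zero, which contradicts optimality. Fix $k_1$ for which no optimum has $d_1=0$.

Since $\alpha+\gamma<1$, there is $w\in I$ such that $(s/2)^\gamma F(s/2)>k_1s$ for $0<s\le w$. If $k\le k_1$ and $\min\mathbf d=s\in(0,w]$, moving a smallest value to $0$ changes $D$ by at most $ks-(s/2)^\gamma F(s/2)<0$.

Let $V_-(k)$ and $V_+(k)$ be the minima of $D$ on $\{\min\mathbf d\le w\}$ and $\{\min\mathbf d\ge w\}$. For $k\le k_1$ the first is attained only where $\min\mathbf d=0$, so $V_+(k_1)<V_-(k_1)$. For small $k$,

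$$V_-(k)\le k\,\mathrm EX<(w/2)^\gamma F(w/2)\le V_+(k).$$

Both functions are concave, hence continuous, on $(0,\infty)$. They agree at some $k<k_1$. For that $k$, one optimal partition has $d_1=0$ and another has $d_1\ge w$. ∎

The next result shows that a condition covering all convex losses cannot allow heavy tails. Its reflection applies to the left tail.

**Proposition 4.** *Suppose $\mathrm E|X|<\infty$ and $\mathrm E\exp(sX)=\infty$ for all $s>0$. Then some convex loss $L(z)=|z|+k(z-T)_+$, with $k,T\ge0$, has two optimal partitions.*

**Proof.** Write $D_k$ for $D$ under this loss. Let $\mathbf d^*$ be an ordered minimizer of $D_0$, and put $w^*=d_M^*$. There is $w>w^*$ such that

$$\eta\equiv\inf_{\max\mathbf d=w}D_0(\mathbf d)-D_0(\mathbf d^*)>0 .$$

Otherwise, letting $w\to\infty$ and using Fatou's lemma would give a minimizer with fewer than $M$ distinct values, contrary to Lemma 1.

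Put $B=\mathrm E|X-d_1^*|$ and choose $W$ with $\eta(W-w)>4B(w-w^*)$. Let $\mathbf d'$ be $\mathbf d^*$ with its last coordinate replaced by $W$. The tail $\bar F=1-F$ does not decay geometrically, so there is $T>W-d_1^*$ with $\bar F(T+W)\ge\bar F(T+w^*)/2$.

With $H(u)=\mathrm E(X-T-u)_+$, we have

$$D_k(\mathbf d)\ge D_0(\mathbf d)+kH(\max\mathbf d).$$

Equality holds when all coordinates are within $T$ of one another, as they are for $\mathbf d^*$ and $\mathbf d'$. Define $k_1$ by $k_1[H(w^*)-H(w)]=\eta/2$. For $0\le k\le k_1$, the vector $\mathbf d^*$ is strictly better than every vector with maximum $w$.

Let $V_-(k)$ and $V_+(k)$ be the minima of $D_k$ on $\{\max\mathbf d\le w\}$ and $\{\max\mathbf d\ge w\}$. Then $V_-(0)\le V_+(0)$. Furthermore,

$$k_1[H(w)-H(W)]\ge\frac\eta2\cdot\frac{(W-w)\bar F(T+W)}{(w-w^*)\bar F(T+w^*)}>B .$$

Hence $V_+(k_1)\le D_{k_1}(\mathbf d')\le B+k_1H(W)<k_1H(w)\le V_-(k_1)$.

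The functions $V_\pm$ are concave, nondecreasing and upper semicontinuous, so they are continuous on $[0,\infty)$. They agree at some $k\in[0,k_1)$. This gives two global minimizers whose maxima lie strictly on opposite sides of $w$. ∎

Finally, no density beyond the log-concave ones works for all $\gamma$ at once. This is an analogue for partitions of Ibragimov's (1956) characterization of strong unimodality.

**Proposition 5.** *Suppose $\mathrm E|X|^p<\infty$ for some $p\in(0,1]$ and $f$ is not log-concave. Then, for some $\gamma\in(0,1]$, some $L\in\mathcal L_\gamma$ has two stationary partitions.*

**Proof.** If $g=f\circ F^{-1}$ were concave, then $(\log f)'=g'\circ F$ would be nonincreasing (compare Bobkov (1996)). So there are $w_1<w<w_2$ in $I$ and a real $\kappa$ such that $\phi=f+\kappa F$ satisfies $\phi(w)<\min\{\phi(w_1),\phi(w_2)\}$. After a reflection we may assume $\kappa\ge0$.

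Let $V_-$, $V_0$ and $V_+$ be the infima of $D$ over the vectors whose maximum is at most $w$, equal to $w$, and at least $w$. By Lemma 1, it suffices to find a loss with $V_\pm<V_0$. The two restricted minimizers are then local minimizers of $D$ with different maxima.

Start with the step loss $N$ equal to $1$ for $z<-\epsilon$, to $0$ for $|z|\le\epsilon$, and to $1+2\kappa\epsilon$ for $z>\epsilon$. For this loss,

$$D(\mathbf d)=1-P\Big(X\in\bigcup_m[d_m-\epsilon,d_m+\epsilon]\Big)+2\kappa\epsilon\,[1-F(\max\mathbf d+\epsilon)].$$

Suppose $\max\mathbf d=w$ and $j\in\{1,2\}$. Move a largest coordinate to a point within $4M\epsilon$ of $w_j$ and more than $2\epsilon$ from all other coordinates. Uniformly in $\mathbf d$, this changes $D$ by at most $2\epsilon[\phi(w)-\phi(w_j)]+o(\epsilon)$. Fix $\epsilon$ small enough that $V_\pm<V_0$.

For $n\ge2$, choose a twice continuously differentiable $N_n\ge N$ that is monotone on each half-line and equals $N$ except where $\epsilon(1-1/n)<|z|\le\epsilon$. Put $L_n=N_n+|z|^p/n$. The function $D$ for $L_n$ dominates the one for $N$ and converges to it pointwise. So $V_\pm<V_0$ for some $L=L_n$.

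For this loss, $L|L''|/(L')^2$ is bounded on $z\ne0$. Thus $LL''+(1/\gamma-1)(L')^2\ge0$ for small $\gamma$, and $L^{1/\gamma}$ is convex on each half-line. It is continuous with its minimum at zero, so it is convex on $\mathbb R$. Hence $L\in\mathcal L_\gamma$. ∎

## 6. Application to the Beta and Gamma Families

**Corollary 1.** *Fix $M\ge2$ and $0<\gamma\le1$. Consider the property that the optimal partition is unique for every $L\in\mathcal L_\gamma$ with $\mathrm EL(X-u)<\infty$ for all $u$.*

*(I) The beta distribution with parameters $\alpha,\beta>0$ has this property if and only if $\min(\alpha,\beta)\ge1-\gamma$.*

*(II) The density proportional to $x^{\alpha-1}\exp(-x^\theta)$ on $(0,\infty)$, with $\alpha,\theta>0$, has this property if and only if $\alpha\ge1-\gamma$ and $\theta\ge1$.*

**Proof.** Sufficiency follows from Section 2B and Proposition 2. If $\alpha<1-\gamma$ or $\beta<1-\gamma$, apply Proposition 3 or its reflection. If $\theta<1$, apply Proposition 4 and the inclusion $\mathcal L_1\subset\mathcal L_\gamma$. ∎

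Table 1 compares these exact ranges with those covered by log-concavity.

Table 1. Parameter ranges with a unique optimal partition.

| Family | Log-concave range | Exact range, all convex losses | Exact range, all losses of order $\gamma$ |
|---|---|---|---|
| Beta | $\alpha,\beta\ge1$ | all $\alpha,\beta>0$ | $\alpha,\beta\ge1-\gamma$ |
| Gamma | $\alpha\ge1$ | all $\alpha>0$ | $\alpha\ge1-\gamma$ |
| Generalized gamma | $\alpha\ge1,\ \theta\ge1$ | $\theta\ge1$ | $\alpha\ge1-\gamma,\ \theta\ge1$ |

For example, the arcsine distribution and the chi-squared distribution with one degree of freedom have unique optimal partitions throughout $\mathcal L_\gamma$ exactly when $\gamma\ge1/2$. Uniqueness also implies that a symmetric beta distribution has a symmetric optimal partition under any even loss in $\mathcal L_1$, however strongly its mass concentrates at the two endpoints.
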